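\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tv}{d_{TV}}
\newcommand{\ov}{\overline}
\newcommand{\RV}{\mathcal{RV}}
\begin{document}

\begin{center}
{\Large\textbf{A R\'enyi representation in total variation\\[4pt] for randomly right-censored extremes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent The inverse of the running proportion of uncensored extremes has served as a weight in a tail empirical process. We use it instead to rescale the axis, which turns the uncensored data into pseudo-observations without any tuning parameter. For every $m=o(n)$, the top $m$ ratios of these pseudo-observations are shown to be close, in total variation, to those of a complete sample with the tail index of the lifetime. The lifetime must have a smooth tail, but the censoring distribution needs neither a density nor a second-order condition, and censoring may be arbitrarily strong. As long as censoring does not vanish in the tail, the approximation holds if and only if the tail proportion of uncensored data oscillates slowly. Without that condition, once the top $r$ spacings are discarded, the error due to censoring is at most of order $r^{-1/4}$ up to a logarithm, and this exponent is optimal. Complete-data estimators, goodness-of-fit tests and threshold selection rules based on ratios of extremes thereby carry over to censored data with their limit theory.

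\section{\textbf{Introduction}}

\noindent Consider a non-negative lifetime $X$ and an independent censoring random variable (rv) $Y$, with cumulative distribution functions (cdf's) $F$ and $G$. The data are $n$ independent copies $(Z_i,\delta_i)$ of $Z:=\min(X,Y)$ and $\delta:=\ind\{X\le Y\}$. We write $\ov F:=1-F$, $\ov G:=1-G$,
\[
\ov H(z):=\PP(Z>z)=\ov F(z)\ov G(z),\qquad \ov H^{(i)}(z):=\PP(Z>z,\ \delta=i),\quad i=0,1,
\]
and add a subscript $n$ for the empirical versions. In the usual heavy-tailed model both tails are regularly varying, $\ov F\in\RV_{(-1/\gamma_1)}$ and $\ov G\in\RV_{(-1/\gamma_2)}$, and the target is $\gamma_1$. The proportion $\ov H^{(1)}/\ov H$ of uncensored extremes then tends to $p:=\gamma_2/(\gamma_1+\gamma_2)$.

Complete-data procedures have been adapted to this model one at a time. \cite{BGDF07} and \cite{EFG08} divided classical estimators by an estimate of $p$. \cite{WW14} turned to Kaplan--Meier integrals, whose Gaussian theory was developed by \cite{BWW19} and \cite{BR23}. For the analogue of Hill's estimator, that theory requires $p>1/2$, as does the weighted approximation of the Nelson--Aalen tail process in \cite{MNS25}. \cite{BAB21} studied kernel estimators and threshold selection when both $F$ and $G$ are in Hall's class. For goodness-of-fit purposes, \cite{BO24} proved weak convergence of the extreme Kaplan--Meier process on bounded intervals, under rate conditions on $\ov H$ and $\ov H^{(1)}/\ov H$ and with a limit depending on $p$. Recently, \cite{NGM26} reached every $0<p<1$ by raising the Nelson--Aalen tail ratio to a power and truncating it. The central limit theorem for their estimator assumes second-order conditions on both $F$ and $G$. Each of these results is a weak approximation for a particular process or family of statistics.

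Our starting point is the paper of \cite{BMNS18}, who replaced the constant $1/p$ by the running ratio
\[
\psi_n:=\ov H_n/\ov H_n^{(1)},\qquad\text{an estimator of}\qquad \psi:=\ov H/\ov H^{(1)}.
\]
They integrated a regularized version of $\psi_n$ against $dH_n$. Their aim was a single tail process, valid for all $p$, from which tail index estimators, second-order estimators and tests could be derived. We ask whether $\psi_n$ can do more: \emph{can it turn censored extremes into complete ones, so that no procedure has to be adapted at all?} We show that it can, and we determine for which censoring distributions.

\subsection{Constructing a complete pseudo-sample}

We let $\psi$ act on the axis rather than on the mass. Define
\[
\Phi(x):=\exp\int_1^x\psi(z)\frac{dz}{z}\qquad\text{and}\qquad X_i^{\ast}:=\delta_i\Phi(Z_i),\quad i=1,\dots,n.
\]
The $X_i^\ast$ form a complete sample of independent and identically distributed (iid) rv's, and we will see in (\ref{Ustar}) that their tail index is $\gamma_1$. They are not observable, since $\Phi$ is unknown. Let $T_1\ge T_2\ge\cdots$ be the uncensored observations, and put
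\[
\widehat X_j:=\exp\int_1^{T_j}\psi_n(z)\frac{dz}{z},\qquad j\ge1 .
\]
No division by zero occurs, because $n\ov H_n^{(1)}=j$ on $[T_{j+1},T_j)$. Without censoring, $\widehat X_j$ is the order statistic $X_{n-j+1:n}$. In general, the scaled log-spacings of the pseudo-sample are
\begin{equation}\label{eta}
\eta_j:=j\log\frac{\widehat X_j}{\widehat X_{j+1}}=\int_{T_{j+1}}^{T_j}n\ov H_n(z)\frac{dz}{z}.
\end{equation}
For complete data, R\'enyi's representation makes such spacings nearly independent and exponential. This is the exponential regression model of \cite{BDGM99} and \cite{FH99}; for total variation approximations to complete extremes, see \cite{Reiss89}.

Formula (\ref{eta}) identifies $\eta_j$ as the total time on test, on the logarithmic scale, between two consecutive failures. These quantities are classical. For exponential lifetimes, and when counted \emph{from the first failure}, they are spacings of a Poisson process observed up to a stopping time \citep{BP69,AH78}. \cite{Gill86} obtained weak limits allowing for the random number of failures. Extreme value statistics count \emph{from the last failure}, whose rank is not a stopping time and depends on all the spacings. We will see that the Poisson property may then fail even in the limit. Nor is it enough to say that $\psi_n$ estimates $\psi$. The relative error at $T_j$ is of order $j^{-1/2}$, which is as large as the fluctuations under study. It is the laws of the two samples that turn out to be close.

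Section \ref{sec2} contains the main results and Section \ref{sec3} their statistical consequences. The proofs are in Section \ref{sec4}, and three lemmas used there are collected in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent We do not assume regular variation, and $G$ may be discrete or singular. Our standing assumptions are that, for some $x_0\ge1$ and $p_0<1$:
\begin{itemize}
\item[{[A1]}] $F$ has a positive density $f$ on $[x_0,\infty)$, the local tail index $\gamma_F(x):=\ov F(x)/(xf(x))$ is locally absolutely continuous there, and
\[
J(x):=\int_x^\infty\frac{z\,\gamma_F'(z)^2}{\gamma_F(z)}\,dz<\infty,\qquad x\ge x_0 .
\]
\item[{[A2]}] $\ov G(x)>0$ and $\ov H^{(1)}(x)/\ov H(x)\le p_0$ for all $x\ge x_0$.
\end{itemize}
Under these assumptions
\begin{equation}\label{H1}
\ov H^{(1)}(x)=\int_x^\infty\frac{\ov H(z)}{z\gamma_F(z)}\,dz,\qquad x\ge x_0,
\end{equation}
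is continuous and strictly decreasing. We denote its inverse by $Q$ and set
\[
g(s):=\gamma_F(Q(s)),\qquad P(s):=1/\psi(Q(s)),\qquad 0<s\le\ov H^{(1)}(x_0).
\]
For large $v$, the tail quantile function of $X_1^\ast$ is $U^\ast(v)=\Phi(Q(1/v))$, and (\ref{H1}) gives
\begin{equation}\label{Ustar}
v\,(\log U^\ast)'(v)=g(1/v).
\end{equation}
So $X_1^\ast$ has tail index $\gamma_1$ whenever $\gamma_F(x)\to\gamma_1$, and its tail is exactly Pareto whenever that of $F$ is, whatever $G$ may be.

In the sequel $E_1,E_2,\dots$ are iid standard exponential rv's, and $\tv(V,W):=\sup_B|\PP(V\in B)-\PP(W\in B)|$. Statistics involving $T_{m+1}$ may be defined arbitrarily when fewer than $m+1$ uncensored observations exceed $x_0$. Our first result is a finite-sample bound, uniform in the censoring distribution.

\begin{theorem}\label{T1}
Assume [A1] and [A2]. There is a constant $C$, depending only on $p_0$, such that for all integers $2\le r\le m\le n\ov H^{(1)}(x_0)/2$ we have, with $h:=Q(2m/n)$,
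\[
\tv\Big((\eta_j)_{r\le j\le m},\ \big(g(j/n)E_j\big)_{r\le j\le m}\Big)\le C\Big\{\Big(\frac{\log r}{r}\Big)^{1/4}+J(h)^{1/2}\Big\}+\ov H(h).
\]
\end{theorem}

\noindent Both $J(h)$ and $\ov H(h)$ tend to zero as soon as $m/n\to0$. The next theorem says exactly when no spacing has to be discarded.

\begin{theorem}\label{T2}
Assume [A1] and [A2]. The following statements, in which $n\to\infty$, are equivalent.
\begin{itemize}
\item[(i)] $P(a/n)-P(1/n)\to0$ for every $a>0$.
\item[(ii)] For every integer sequence $m=o(n)$,
\[
\tv\Big((\eta_j)_{1\le j\le m},\ \big(g(j/n)E_j\big)_{1\le j\le m}\Big)\to0 .
\]
\item[(iii)] For every integer sequence $m=o(n)$,
\[
\tv\bigg(\Big(\frac{\widehat X_j}{\widehat X_{m+1}}\Big)_{1\le j\le m},\ \Big(\frac{X^\ast_{n-j+1:n}}{X^\ast_{n-m:n}}\Big)_{1\le j\le m}\bigg)\to0 .
\]
\item[(iv)] $\eta_1/g(1/n)\overset{\mathcal D}{\to}E_1$.
\end{itemize}
\end{theorem}

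\noindent The exponent in Theorem \ref{T1} cannot be improved, even for one fixed pair $(F,G)$.

\begin{proposition}\label{P1}
Let $\ov F(x)=1/x$, $x\ge1$, and $\PP(Y=2^i)=2^{-i}$, $i\ge1$. Then [A1] and [A2] hold with $g\equiv1$, $J\equiv0$ and $p_0=2/3$. For every $\epsilon>0$ and all large $r$,
\[
\limsup_{n\to\infty}\ \tv\big((\eta_j)_{r\le j\le3r},\ (E_j)_{r\le j\le 3r}\big)\ge r^{-1/4-\epsilon}.
\]
\end{proposition}

\begin{remark}\label{R1}
Assumption [A1] is satisfied, with $\gamma_F\to\gamma_1$, by the Pareto, Burr, Fr\'echet, Student and log-gamma models. If $\gamma_F\to\gamma_1$ and $\ov G\in\RV_{(-1/\gamma_2)}$, then (\ref{H1}) and Karamata's theorem give $P(s)\to p\in(0,1)$ as $s\downarrow0$. Thus [A2] (for large $x_0$) and (i) need only the first-order condition on $G$. They also hold, with $P(s)\to0$, when $\ov G$ is rapidly varying, as for exponential or log-normal censoring. No condition ties $m$ to a rate of convergence, so the range where bias dominates variance is included.
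\end{remark}

\begin{remark}
Censored values above $T_1$ enter (\ref{eta}) only through their number. This matters when $\psi_n$ is used as a weight. Writing $\delta_{[i:n]}$ for the concomitant of $Z_{i:n}$, the estimator of \cite{BMNS18} is
\[
\frac1k\sum_{i=1}^{k-1}\frac{i\log(Z_{n-i:n}/Z_{n-k:n})}{\sum_{j=1}^i\delta_{[n-j+1:n]}+i/k}.
\]
If $Z_{n:n}$ is censored, an event whose probability tends to $1-p$, the term $i=1$ contributes $\log(Z_{n-1:n}/Z_{n-k:n})$, which diverges in probability. In this form the estimator is therefore not consistent. We borrow the ratio $\psi_n$ from that paper but use none of its theorems.
\end{remark}

\section{\textbf{Application to tail inference}}\label{sec3}

\noindent Statement (iii) is inherited by every measurable function of the ratios, even one that depends on $n$. Hence any limit theorem, in distribution or in probability, for a scale-invariant statistic of the top $m+1$ order statistics holds for the pseudo-sample, provided $X_1^\ast$ meets its hypotheses. This covers kernel, reduced-bias and second-order parameter estimators. It also covers such estimators at a number of order statistics chosen in $\{1,\dots,m\}$ from the ratios themselves. To illustrate, define
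\[
\widehat\gamma_1:=\frac1m\sum_{j=1}^m\log\frac{\widehat X_j}{\widehat X_{m+1}},\qquad
\widehat D_n(x):=\sqrt m\Big(\frac1m\sum_{j=1}^m\ind\{\widehat X_j>x\widehat X_{m+1}\}-x^{-1/\gamma_1}\Big),\quad x\ge1 .
\]

\begin{corollary}\label{C1}
Assume [A1] and $\ov G\in\RV_{(-1/\gamma_2)}$. Suppose that $\gamma_F-\gamma_1$ tends to zero with ultimately constant sign, where $\gamma_1>0$, and that $|\gamma_F-\gamma_1|\in\RV_{(\rho/\gamma_1)}$, $\rho\le0$. Put $A(v):=g(1/v)-\gamma_1$, and let $m\to\infty$, $m/n\to0$ and $\sqrt mA(n/m)\to\lambda\in\mathbb R$. Then, whatever $0<p<1$:
\begin{itemize}
\item[(a)] $\sqrt m(\widehat\gamma_1-\gamma_1)\overset{\mathcal D}{\to}\mathcal N\big(\lambda/(1-p\rho),\gamma_1^2\big)$.
\item[(b)] For $0\le\tau<1/2$, the process $x^{\tau/\gamma_1}\widehat D_n(x)$ converges weakly in $\ell^\infty[1,\infty)$ to
\[
x^{\tau/\gamma_1}\Big\{B(x^{-1/\gamma_1})+\lambda x^{-1/\gamma_1}\frac{x^{p\rho/\gamma_1}-1}{\gamma_1p\rho}\Big\},
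\]
where $B$ is a Brownian bridge and the fraction means $\gamma_1^{-2}\log x$ if $\rho=0$.
\item[(c)] If $\lambda=0$, the total variation distance between $(\widehat X_j/\widehat X_{m+1})_{j\le m}$ and the decreasing order statistics of $m$ iid rv's with tail $x^{-1/\gamma_1}$, $x\ge1$, tends to zero.
\end{itemize}
\end{corollary}

\noindent About $k=m/p$ observations exceed $T_{m+1}$. So the variance $\gamma_1^2/m$ in (a) equals the variance $\gamma_1^2/(pk)$ of the adapted Hill estimator of \cite{EFG08}. The process in (b) needs no truncation and has the complete-data Gaussian limit. By (c), any test of the Pareto model having level $\alpha$ for complete samples of size $m$ has level at most $\alpha+o(1)$ on the pseudo-sample, with the same critical values. This includes the Kolmogorov--Smirnov and Cram\'er--von Mises tests with estimated index. It also includes statistics that are not continuous functionals of the tail process, such as $\max_j\eta_j/\sum_j\eta_j$ and Greenwood's $\sum_j\eta_j^2/(\sum_j\eta_j)^2$.

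\section{\textbf{Proofs}}\label{sec4}

\subsection{Preliminaries}

We use R\'enyi's representation in the following form.
\begin{itemize}
\item[(R)] If $\Theta_1<\Theta_2<\cdots$ are the points of a unit-rate Poisson process, then for each $k$ the rv's $i\log(\Theta_{i+1}/\Theta_i)$, $i<k$, are iid standard exponential and independent of $\Theta_k$.
\end{itemize}
Let $N$ and $\Pi$ be independent unit-rate Poisson processes with points $(\Gamma_j)$ and $(\Sigma_i)$. Write $M(x):=\Pi(x)-x$ and $\pi_j(a):=\PP(N(a)=j)$; the latter is also the density of $\Gamma_{j+1}$. For $0<a\le2m$ put
\[
c(a):=n\ov H^{(0)}(Q(a/n)),\qquad \ell(a):=\log g(a/n),
\]
and for $a>2m$ put $c(a):=c(2m)a/(2m)$ and $\ell(a):=\ell(2m)$. Let $y(a):=a+c(a)$, so that $a/y(a)=P(a/n)$ for $a\le2m$. By (\ref{H1}), the substitution $z=Q(a/n)$ gives $dz/z=-\gamma_F(z)\,da/y(a)$ and $|\ell'(a)|=z|\gamma_F'(z)|/y(a)$. Therefore
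\begin{equation}\label{basic}
c\ \text{is non-decreasing},\qquad a\le p_0\,y(a),\qquad \int_0^\infty a\,\ell'(a)^2da\le J:=J(h).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{ellCS}
(\ell(a)-\ell(j))^2\le J\,|\log(a/j)| .
\end{equation}

The binomial law with parameters $(n,s)$ is within total variation distance $s$ of the Poisson law with mean $ns$ \citep{BH84}. At a cost $\ov H(h)$ we may thus replace the observations above $h$ by a Poisson process with the same mean measure. Its uncensored points may be represented as $Q(\Gamma_j/n)$, $\Gamma_j<2m$, and the number of its censored points above $Q(a/n)$ as $\Pi(c(a))$, for almost every $a<2m$. Since $\PP(\Gamma_{m+1}\ge2m)\le2/m$, formula (\ref{eta}) yields
\begin{equation}\label{poisson}
\tv\big((\eta_j/g(j/n))_{j\le m},\ (\xi_j)_{j\le m}\big)\le\ov H(h)+2/m,
\end{equation}
where
\begin{equation}\label{xi}
\xi_j:=\int_{\Gamma_j}^{\Gamma_{j+1}}w_j(a)\,da,\qquad w_j(a):=e^{\ell(a)-\ell(j)}\,\frac{j+\Pi(c(a))}{y(a)} .
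\end{equation}

Two facts about the case of constant $\ell$ will be needed. First, $\EE\xi_j=\int\pi_j(a)\{1+(j-a)/y(a)\}da$ and $j\pi_j(a)=a\pi_{j-1}(a)$, so that
\begin{equation}\label{mean}
\EE\xi_j=1+\EE\frac{\Gamma_j}{y(\Gamma_j)}-\EE\frac{\Gamma_{j+1}}{y(\Gamma_{j+1})}.
\end{equation}
Second, for $\kappa\ge2$ the $L^\kappa(\PP)$-norm of $M(x)$ is at most $C_\kappa(1+\sqrt x)$, so that
\begin{equation}\label{mom}
\big(\EE|w_j(a)-1|^\kappa\big)^{1/\kappa}\le C_\kappa\,\frac{|j-a|+1+\sqrt a}{a}.
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

In this subsection and in Lemma \ref{L2}, $C$ denotes constants depending only on $p_0$. We may assume that $J\le1$ and that $r$ exceeds a large constant depending only on $p_0$, for otherwise the bound is trivial. We first build exactly exponential spacings from $N$ and $\Pi$. We then deform them into the $\xi_j$ by a change of time that is small in total variation.

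\subsubsection{A reference model}

For $j\ge r$ put $d_j:=4\sqrt{j\log j}$, which is at most $j/2$, and
\[
b_j:=\Big\lceil c(j+d_j)+4\sqrt{y(j+d_j)\log j}\,\Big\rceil,\qquad k_j:=j+b_j .
\]
The sequence $b_j$ is non-decreasing, and
\begin{equation}\label{kj}
y(j+d_j)\le k_j\le y(j+d_j)+4\sqrt{y(j+d_j)\log j}.
\end{equation}
List the spacings of $N$ and $\Pi$ in the following deterministic order. Begin with the first $r$ spacings of $N$ and the first $b_r$ of $\Pi$. Then, for $j=r,r+1,\dots$, take $\Gamma_{j+1}-\Gamma_j$ followed by the next $b_{j+1}-b_j$ spacings of $\Pi$. The partial sums $\Theta_1<\Theta_2<\cdots$ of this list form a unit-rate Poisson process, and
\[
\Theta_{k_j}=\Gamma_j+\Sigma_{b_j},\qquad\Theta_{k_j+1}=\Gamma_{j+1}+\Sigma_{b_j},\qquad j\ge r .
\]
By (R), the rv's
\[
\widetilde\xi_j:=k_j\log(\Theta_{k_j+1}/\Theta_{k_j}),\qquad j\ge r,
\]
are iid standard exponential. This is the familiar property of spacings under progressive type II censoring \citep{TW72}, with $k_j$ in the role of the number at risk. We will prove that
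\begin{equation}\label{key}
\tv\big((\xi_1,\dots,\xi_m),\ (\xi_1,\dots,\xi_{r-1},\widetilde\xi_r,\dots,\widetilde\xi_m)\big)\le C\Big\{\Big(\frac{\log r}r\Big)^{1/4}+J^{1/2}\Big\}.
\end{equation}
Together with (\ref{poisson}), this implies the theorem.

Let $\mathcal A$ be the event that, for all $j\ge r$,
\[
\Gamma_j,\ \Gamma_{j+1},\ \Theta_j,\ \Theta_{j+1}\in[j-d_j,j+d_j]\qquad\text{and}\qquad\Pi(c(j+d_j))\le b_j .
\]
By Bernstein's inequality for Poisson rv's, the conditions with index $j$ fail with probability $O(j^{-4})$, uniformly in the function $c$. Hence $\PP(\mathcal A^c)\le C/r$.

Define $w_j^\flat$ and $\xi_j^\flat$ by (\ref{xi}) with $\Pi(c(a))$ replaced by $\min\{\Pi(c(a)),b_{\max(j,r)}\}$. On $\mathcal A$ we have $w_j^\flat=w_j$ on $[\Gamma_j,\Gamma_{j+1}]$, and so $\xi_j^\flat=\xi_j$, for all $j\ge1$. Note that $\min\{\Pi(\cdot),b\}$ depends only on $\Sigma_1,\dots,\Sigma_b$. Consequently, for $j\ge r$ the function $w_j^\flat$ is determined by $\Theta_1,\dots,\Theta_{k_j}$, while $\xi_1^\flat,\dots,\xi_{r-1}^\flat$ are determined by $W:=(\Theta_1,\dots,\Theta_{k_r})$.

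\subsubsection{A stabilized change of time}

Let $I_j:=[\Theta_{k_j},\Theta_{k_j+1})$ and $I:=\bigcup_{j=r}^mI_j$. Define $\varepsilon:=0$ outside $I$ and
\begin{equation}\label{eps}
\varepsilon(t):=\frac{t}{k_j}\,w_j^\flat(t-\Sigma_{b_j})-1,\qquad t\in I_j ,
\end{equation}
so that $\xi_j^\flat=k_j\int_{I_j}(1+\varepsilon(t))\,dt/t$. Writing $\|\cdot\|$ for the norm of $L^2(dt)$, we show in Lemma \ref{L2} that
\begin{equation}\label{energy}
\EE\big[\|\varepsilon\|^2\ind_{\mathcal A}\big]\le C\big\{(\log r/r)^{1/2}+J\big\}.
\end{equation}
Put $p_1:=(1+p_0)/2$ and $K:=p_1/(1-p_1)$. Let $R$ vanish on $[0,\Theta_{k_r}]$ and solve, for $t\ge\Theta_{k_r}$, the linear equation
\begin{equation}\label{ode}
R'(t)=\varepsilon(t)+\big\{\varepsilon(t)+(1+K)\ind_I(t)-K\big\}\frac{R(t)}t .
\end{equation}
On $I$ this reads $(t+R)'=(1+\varepsilon)(t+R)/t$. Hence, provided $t+R(t)$ stays positive,
\begin{equation}\label{match}
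k_j\log\frac{\Theta_{k_j+1}+R(\Theta_{k_j+1})}{\Theta_{k_j}+R(\Theta_{k_j})}=\xi_j^\flat,\qquad r\le j\le m .
\end{equation}
Outside $I$ the equation reads $R'=-KR/t$. In other words, the spacings that come from censored data are used to pull $R$ back towards zero. This is where [A2] is needed.

We bound $R$ on the event $\mathcal B:=\mathcal A\cap\{\|\varepsilon\|\le1\}$. Let $L(t)$ be the length of $I\cap[0,t]$. If $\Theta_{k_j}\le t<\Theta_{k_{j+1}}$, then $L(t)\le\Gamma_{j+1}\le j+d_j$ and $t\ge k_j-d_{k_j}$. Moreover $k_j\ge j/p_0$ by (\ref{basic}) and (\ref{kj}). As $r$ is large, it follows that $L(t)\le p_1t$ for all $t$. An integration by parts gives, for $\Theta_{k_r}\le s\le t$,
\[
\int_s^t\ind_I(u)\frac{du}u\le\frac{L(t)}t+\int_s^t\frac{L(u)}{u^2}\,du\le1+p_1\log\frac ts .
\]
Since $(1+K)p_1=K$ and $\int_s^t|\varepsilon(u)|du/u\le\|\varepsilon\|s^{-1/2}\le1$, we obtain
\[
\int_s^t\big\{\varepsilon(u)+(1+K)\ind_I(u)-K\big\}\frac{du}u\le2+K .
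\]
Variation of constants in (\ref{ode}) now yields
\[
|R(t)|\le e^{2+K}\int_0^t|\varepsilon(s)|\,ds\le e^{2+K}\sqrt t .
\]
Because $\Theta_{k_r}\ge r/2$ is large, we have $|R(t)|\le t/(1+K)$ for all $t$. So on $\mathcal B$ we have $t+R(t)>0$, and $R'>-1$ both on and off $I$. Furthermore
\[
|R'(t)|\le2|\varepsilon(t)|+\frac{(1+K)e^{2+K}}t\int_0^t|\varepsilon(s)|\,ds .
\]
By Hardy's inequality the function $t^{-1}\int_0^t|\varepsilon|$ has norm at most $2\|\varepsilon\|$. Therefore
\begin{equation}\label{hardy}
\|R'\|\le C\|\varepsilon\|\qquad\text{on }\mathcal B .
\end{equation}

\subsubsection{The cost of the change of time}

For $k_r\le i\le k_m$ and $x\ge0$, let $\varphi_i(x)$ be the value of $\max\{R'(\Theta_i+x),-1\}$ computed from (\ref{eps}) and (\ref{ode}) as though $\Theta_{i+1}$ were infinite. Thanks to the truncation in $w_j^\flat$, this is a function of $x$ and $\Theta_1,\dots,\Theta_i$ only, and it is locally bounded in $x$. Define $\widehat\Theta_i:=\Theta_i$ for $i\le k_r$, and
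\[
\widehat\Theta_{i+1}-\widehat\Theta_i:=\int_0^{\Theta_{i+1}-\Theta_i}(1+\varphi_i(x))\,dx,\qquad k_r\le i\le k_m .
\]
Lemma \ref{L1} and (\ref{hardy}) give
\[
\tv\big((\widehat\Theta_i)_{i\le k_m+1},(\Theta_i)_{i\le k_m+1}\big)\le3\Big(\PP(\mathcal B^c)+C\,\EE\big[\|\varepsilon\|^2\ind_{\mathcal A}\big]\Big)^{1/2}.
\]
Let $\Psi$ be the map sending $(\Theta_i)_{i\le k_m+1}$ to $(\xi_1^\flat,\dots,\xi_{r-1}^\flat,\widetilde\xi_r,\dots,\widetilde\xi_m)$. On $\mathcal A$, $\Psi(\Theta)$ is the second vector in (\ref{key}). On $\mathcal B$ we have $\widehat\Theta_i=\Theta_i+R(\Theta_i)$, so by (\ref{match}) $\Psi(\widehat\Theta)$ is the first one. Finally, $\PP(\mathcal B^c)\le C/r+\EE[\|\varepsilon\|^2\ind_{\mathcal A}]$. Thus (\ref{key}) follows from (\ref{energy}). \hfill$\square$

\subsection{Proof of Theorem \ref{T2}}

In (ii) and (iii), enlarging $m$ can only increase the distances, so we may assume $m\to\infty$. Then $J\to0$ and the right-hand side of (\ref{poisson}) tends to zero. It is thus enough to work with the $\xi_j$.

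\subsubsection{(i) implies (ii)}

Arguing along subsequences, we may suppose that $P(1/n)$ has a limit, which we again call $p\in[0,p_0]$. Put $q:=1-p$. By (i), $a/y(a)\to p$ for all $a>0$. Define
\begin{equation}\label{limitmodel}
\xi_j^\circ:=\int_{\Gamma_j}^{\Gamma_{j+1}}w_j^\circ(a)\,da,\qquad
w_j^\circ(a):=\begin{cases}p\{j+\Pi(qa/p)\}/a&\text{if }p>0,\\ 1&\text{if }p=0.\end{cases}
\end{equation}
Fix a large $r$. The vector $\widetilde\xi:=(\widetilde\xi_r,\dots,\widetilde\xi_m)$ is a function of $\Gamma_r$, $\Pi$ and the spacings of $N$ after $\Gamma_r$, and these spacings are independent of $(\Gamma_1,\dots,\Gamma_r,\Pi)$. So Lemma \ref{L3} lets us replace $\xi_1,\dots,\xi_{r-1}$ by $\xi^\circ:=(\xi_1^\circ,\dots,\xi_{r-1}^\circ)$ in the second vector of (\ref{key}), at a cost $o(1)$. It remains to show that
\begin{equation}\label{remain}
\lim_{r\to\infty}\limsup_{n\to\infty}\ \tv\big((\xi^\circ,\widetilde\xi),(E_j)_{j\le m}\big)=0 .
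\end{equation}
Recall that $\widetilde\xi$ is a function of $\Theta_{k_r}=\Gamma_r+\Sigma_{b_r}$ and of the later spacings of $\Theta$.

Suppose that $p=0$. Then the $\xi_j^\circ=\Gamma_{j+1}-\Gamma_j$ are iid standard exponential, and $b_r\to\infty$ as $n\to\infty$. The distance between the gamma law with shape $b_r$ and any fixed translate of it tends to zero. Conditioning on $\Gamma_1,\dots,\Gamma_r$, we see that $\Theta_{k_r}$ is asymptotically independent of $\xi^\circ$ in total variation. The later spacings are independent of both, so (\ref{remain}) holds.

Suppose that $p>0$. Together, the points $\Gamma_j/p$ and $\Sigma_i/q$ form a unit-rate Poisson process $\Xi_1<\Xi_2<\cdots$. Let $\nu_j$ be the rank of $\Gamma_j/p$ in it. The rv's $\nu_1,\nu_2-\nu_1,\dots$ are iid geometric with mean $1/p$, and independent of $\Xi$. Moreover
\[
\xi_j^\circ=p\sum_{i=\nu_j}^{\nu_{j+1}-1}i\log(\Xi_{i+1}/\Xi_i).
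\]
A geometric sum of iid exponential rv's is exponential. So, by (R), the $\xi_j^\circ$ are iid standard exponential, and given $(\xi^\circ,\nu_r)$ the rv $\Xi_{\nu_r}=\Gamma_r/p$ is gamma with shape $\nu_r$. Put $\sigma:=q\Gamma_r/p$, so that $\Pi(\sigma)=\nu_r-r$. The processes $N$ after $\Gamma_r$ and $\Pi$ after $\sigma$ are independent unit-rate Poisson processes, independent of $(\xi^\circ,\nu_r,\Gamma_r)$. Write
\[
\Theta_{k_r}=\Gamma_r/p+(\Sigma_{b_r}-\sigma).
\]
Given $(\xi^\circ,\nu_r)$ with $\nu_r<k_r$, the two terms are independent gamma rv's with shapes $\nu_r$ and $k_r-\nu_r$. The later spacings of $\Theta$ are iid standard exponential and independent of them. So on $\{\nu_r<k_r\}$ the conditional law of $\widetilde\xi$ is its unconditional law, and the distance in (\ref{remain}) is at most $\PP(\nu_r\ge k_r)$. Now $\nu_r$ has mean $r/p$ and variance $rq/p^2$, while $\liminf_nk_r\ge(r+d_r)/p$ by (\ref{kj}). Chebyshev's inequality bounds the upper limit of this probability by $1/(16\log r)$, which proves (\ref{remain}).

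\subsubsection{(ii) is equivalent to (iii)}

The ratios in (iii) are in one-to-one correspondence with the scaled log-spacings. It therefore suffices to show that, under [A1] and [A2] alone, statement (ii) holds with $\eta_j$ replaced by $\eta_j^\ast:=j\log(X^\ast_{n-j+1:n}/X^\ast_{n-j:n})$. We have $\eta_j^\ast=j\int_{T_{j+1}}^{T_j}\psi(z)dz/z$. As in (\ref{poisson}), we may replace $\eta_j^\ast/g(j/n)$ by
\[
\int_{\Gamma_j}^{\Gamma_{j+1}}e^{\ell(a)-\ell(j)}\frac ja\,da=\int_0^{e_j}\exp\big\{\ell(\Gamma_{j+1}e^{-x/j})-\ell(j)\big\}dx,\qquad e_j:=j\log\frac{\Gamma_{j+1}}{\Gamma_j}.
\]
By (R), Lemma \ref{L1} applies with $W=\Gamma_{m+1}$ and the $e_j$ taken in the order $j=m,\dots,1$. We only have to check that
\[
\sum_{j=1}^m\int_{\Gamma_j}^{\Gamma_{j+1}}\big(e^{\ell(a)-\ell(j)}-1\big)^2\frac ja\,da\overset{\PP}{\to}0 .
\]
For fixed $r$, the terms with $j<r$ tend to zero by (\ref{ellCS}). The sum of the others, restricted to $\mathcal A$, has expectation at most $CJ\to0$, by (\ref{ellCS}) and by (\ref{ellsum}) in the Appendix. Since $\PP(\mathcal A^c)\le C/r$ and $r$ is arbitrary, the claim follows.

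\subsubsection{(ii) implies (iv), and (iv) implies (i)}

The first implication is obvious. Assume (iv) and take $m=\lfloor\sqrt n\rfloor$, so that $\xi_1\overset{\mathcal D}{\to}E_1$. By (\ref{ellCS}), this remains true if we delete the factor $e^{\ell(a)-\ell(1)}$ from $w_1$, which we now do. By (\ref{mom}) and Minkowski's inequality,
\[
\EE[\xi_1^2\mid N]^{1/2}\le C\{\Gamma_2-\Gamma_1+\log(\Gamma_2/\Gamma_1)\}.
\]
So $\xi_1$ is bounded in $L^2(\PP)$, and $\EE\xi_1\to1$. Extend $P$ by its last value beyond $\ov H^{(1)}(x_0)$. Then (\ref{mean}) gives
\begin{equation}\label{taub}
\int_0^\infty e^{-a}(1-a)P(a/n)\,da\to0 .
\end{equation}
The functions $a\mapsto P(a/n)/a$ are non-increasing and bounded by $1/a$. By Helly's theorem, every subsequence has a further one along which $P(a/n)$ tends to some $P_\infty(a)$ for all $a>0$. Apply (\ref{taub}) with $\theta n$ in place of $n$, where $\theta$ is a positive integer. We get $\int_0^\infty e^{-\theta a}(1-\theta a)P_\infty(a)da=0$ which, after an integration by parts, becomes
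\[
\int_0^\infty e^{-\theta a}\Big\{\int_0^aP_\infty(s)\,ds-aP_\infty(a)\Big\}da=0,\qquad\theta=1,2,\dots
\]
As a function of $x=e^{-a}$, the expression in braces is integrable on $(0,1)$ and orthogonal to all polynomials. So it vanishes almost everywhere. Thus $a^{-1}\int_0^aP_\infty$ is constant, and $P_\infty$ is constant almost everywhere. As $P_\infty(a)/a$ is monotone, $P_\infty$ is constant everywhere. This proves (i). \hfill$\square$

\subsection{Proof of Proposition \ref{P1}}

On $[2^i,2^{i+1})$, $i\ge0$, we have $\ov H(z)=2^{-i}/z$ and $\ov H^{(0)}(z)=4^{-i}/3$, which gives the first assertion. Take $m=3r$ and $n=3r4^i$. The function $c$ does not depend on $i\ge1$. It equals $r$ on $(r/2,2r]$ and $4r$ on $(2r,6r]$, so $a/y(a)$ jumps from $2/3$ to $1/3$ at $a=2r$. Let $d:=\lceil d_{2r}\rceil$ and
\[
V:=\sum_{j=2r-d}^{2r+d-1}(\xi_j-1),\qquad V':=\sum_{j=2r-d}^{2r+d-1}(E_j-1).
\]
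The sum of the means (\ref{mean}) telescopes, so $\EE V\to1/3$ as $r\to\infty$, whereas $\EE V'=0$.

Fix $\kappa\ge2$. By (\ref{mom}) and Minkowski's inequality given $N$, each difference $\xi_j-(\Gamma_{j+1}-\Gamma_j)$ in this range has $L^\kappa(\PP)$-norm $O(r^{-1/2})$. Hence $V$ and $V'$ both have $L^\kappa(\PP)$-norm $O(\sqrt d+d/\sqrt r)=O(\sqrt d)$. Under a maximal coupling of $V$ and $V'$, H\"older's inequality gives, for large $r$,
\[
1/4\le\EE|V-V'|\le C_\kappa\sqrt d\ \tv(V,V')^{1-1/\kappa}.
\]
Since $\sqrt d=r^{1/4+o(1)}$, a large enough $\kappa$ yields $\tv(V,V')\ge r^{-1/4-\epsilon}+2/m$ for all large $r$. We conclude by letting $i\to\infty$ in (\ref{poisson}). \hfill$\square$

\subsection{Proof of Corollary \ref{C1}}

By Remark \ref{R1}, all the statements of Theorem \ref{T2} hold. Also $\ov H^{(1)}\sim p\ov H$, so that $Q(1/\cdot)\in\RV_{(p\gamma_1)}$ and $|A|\in\RV_{(p\rho)}$. Potter's inequalities give
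\[
\frac1m\sum_{j=1}^mA(n/j)\sim\frac{A(n/m)}{1-p\rho},\qquad\sum_{j=1}^mA(n/j)^2=O\big(mA(n/m)^2\big).
\]
As $\widehat\gamma_1=m^{-1}\sum_{j\le m}\eta_j$, part (a) follows from (ii), the first relation and Lyapunov's theorem. The squared Hellinger distance between $(g(j/n)E_j)_{j\le m}$ and $(\gamma_1E_j)_{j\le m}$ is $O(\sum_{j\le m}A(n/j)^2)$. So part (c) follows from (ii), the second relation and R\'enyi's representation of Pareto order statistics.

For (b), by (iii) we may work with the complete sample $(X_i^\ast)$. From (\ref{Ustar}),
\[
\frac{\log U^\ast(vx)-\log U^\ast(v)-\gamma_1\log x}{A(v)}=\int_1^x\frac{A(vu)}{A(v)}\frac{du}u\to\frac{x^{p\rho}-1}{p\rho},\qquad v\to\infty,
\]
which is the second-order condition with parameter $p\rho$. Under this condition, Theorem 5.1.4 in \cite{HF06} states that
\[
x^{\tau/\gamma_1}\sqrt m\Big(\frac1m\sum_{i=1}^n\ind\{X_i^\ast>xU^\ast(n/m)\}-x^{-1/\gamma_1}\Big)
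\]
converges weakly in $\ell^\infty[1/2,\infty)$ to the process in (b), with a Brownian motion $\mathcal W$ in place of $B$. By Vervaat's lemma, $\sqrt m(X^\ast_{n-m:n}/U^\ast(n/m)-1)$ converges jointly to $\gamma_1\mathcal W(1)$. Substituting $xX^\ast_{n-m:n}/U^\ast(n/m)$ for $x$ replaces $\mathcal W(s)$ by the bridge $\mathcal W(s)-s\mathcal W(1)$. \hfill$\square$

\section{\textbf{Concluding notes}}

\noindent Used as a change of scale, the running ratio $\ov H_n/\ov H_n^{(1)}$ reduces inference on the shape of a censored tail to the complete-data problem. Under regularly varying censoring, the effective number of extremes becomes $pk$ and the second-order parameter becomes $p\rho$. The second-order behaviour of $G$ adds no bias term of its own.

The results have some limits. Assumption [A1] asks for more smoothness than second-order regular variation of $F$. Assumption [A2] leaves out censoring that is present but negligible in the tail. We do not know whether [A2], or the logarithm in Theorem \ref{T1}, can be removed. The ratios of the pseudo-sample do not determine the scale of $F$, so extreme quantile estimation still needs an estimate of $\ov F$ at the threshold. Finally, we have not studied the finite-sample accuracy numerically.

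\section{\textbf{Appendix}}

\noindent The first lemma is an elementary form of the bounds on total variation by predictable characteristics \citep[see][]{KLS86}.

\begin{lemma}\label{L1}
Let $e_1,\dots,e_k$ be iid standard exponential rv's, independent of a random element $W$. Let $\varphi_i(x)\ge-1$, $x\ge0$, be a measurable function of $(x,W,e_1,\dots,e_{i-1})$, locally bounded in $x$. Put $\widehat e_i:=\int_0^{e_i}(1+\varphi_i)$ and $\mathcal E:=\sum_i\int_0^{e_i}\varphi_i^2$. Then
\[
\tv\big((W,\widehat e_1,\dots,\widehat e_k),(W,e_1,\dots,e_k)\big)\le3\big(\EE\min(\mathcal E,1)\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\beta:=\EE\min(\mathcal E,1)$. Set the $\varphi_i$ to zero from the moment when the accumulated integral of their squares reaches $1$. This alters the $\widehat e_i$ with probability at most $\beta$. Afterwards we have $\EE\mathcal E=\beta$ and $\int_0^\infty\varphi_i^2\le1$. In particular, the non-decreasing function $\phi_i(x):=\int_0^x(1+\varphi_i)$ tends to infinity. Let
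\[
\Lambda:=\prod_{i=1}^k(1+\varphi_i(e_i))\exp\Big(-\int_0^{e_i}\varphi_i\Big).
\]
Under the probability $\Lambda\,d\PP$, the law of $W$ is unchanged, and the conditional density of $e_i$ given $(W,e_1,\dots,e_{i-1})$ is $\phi_i'e^{-\phi_i}$. So the $\widehat e_i=\phi_i(e_i)$ are then iid standard exponential and independent of $W$. The distance is thus at most $\beta+\EE(1-\Lambda)_+$.

Put $S_1:=\sum_i\{\varphi_i(e_i)-\int_0^{e_i}\varphi_i\}$ and $S_2:=\sum_i\varphi_i(e_i)^2$. The isometry for compensated Poisson integrals gives $\EE S_1^2=\EE S_2=\beta$. Since $(1+x)e^{-x}\ge(1-x^2)_+$ for $x\ge-1$, we have
\[
\Lambda\ge e^{S_1}(1-S_2)_+\ge1-|S_1|-S_2 .
\]
The distance is therefore at most $2\beta+\sqrt\beta\le3\sqrt\beta$.
\end{proof}

\begin{lemma}\label{L2}
In the setting of the proof of Theorem \ref{T1}, inequality (\ref{energy}) holds, and
\begin{equation}\label{ellsum}
\sum_{j\ge r}\int_{j-d_j}^{j+d_j}\pi_j(a)(\ell(a)-\ell(j))^2da\le CJ .
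\end{equation}
\end{lemma}

\begin{proof}
We begin with (\ref{ellsum}). The square $(\ell(a)-\ell(j))^2$ is at most $|a-j|$ times the integral of $\ell'(x)^2$ over the $x$ between $a$ and $j$. Such $x$ satisfy $x\ge r/2$, $x/2\le a\le2x$ and $|j-a|\ge|x-a|$. By Fubini's theorem, the sum is at most
\[
\int_{r/2}^\infty\ell'(x)^2\int_{x/2}^{2x}\EE\big[|N(a)-a|\,\ind\{|N(a)-a|\ge|x-a|\}\big]\,da\,dx .
\]
The second and third absolute moments of $N(a)-a$ bound the expectation by $C\min\{x^{1/2},x^{3/2}(x-a)^{-2}\}$. So the inner integral is at most $Cx$, and (\ref{ellsum}) follows from (\ref{basic}).

We turn to (\ref{energy}). Work on $\mathcal A$, take $t\in I_j$ and put $a:=t-\Sigma_{b_j}$. Then $N(a)=j$, $|a-j|\le d_j$ and $1+\varepsilon(t)=e^{\ell(a)-\ell(j)}(1+u)(1+v)$, where
\[
u:=\frac{j-a+M(c(a))}{y(a)},\qquad v:=\frac t{k_j}-1=\frac{a-j-M(\Sigma_{b_j})}{k_j}.
\]
We have $|v|\le d_{k_j}/k_j\le d_j/j$, and $|\ell(a)-\ell(j)|\le1$ by (\ref{ellCS}). The identity $(1+u)(1+v)-1=(u+v)(1+v)-v^2$ gives
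\[
|\varepsilon(t)|\le C\big\{|\ell(a)-\ell(j)|+|u+v|+j^{-1}\log j\big\}.
\]
For fixed $j$ and $a$, the rv $u+v$ depends only on $\Pi$, which is independent of $N$. Using (\ref{ellsum}), we obtain
\begin{equation}\label{split}
\EE\big[\|\varepsilon\|^2\ind_{\mathcal A}\big]\le CJ+C\frac{\log^2r}r+C\sum_{j\ge r}\int_{j-d_j}^{j+d_j}\pi_j(a)\,\EE(u+v)^2\,da .
\end{equation}
The leading parts of $u$ and $v$ cancel:
\[
u+v=\{j-a+M(c(a))\}\Big(\frac1{y(a)}-\frac1{k_j}\Big)+\frac{M(c(a))-M(\Sigma_{b_j})}{k_j}.
\]
Put $\omega_j:=1/y(j-d_j)-1/k_j$. By (\ref{kj}), the factor $1/y(a)-1/k_j$ is non-negative, and it is bounded both by $\omega_j$ and by $1/y(a)\le2/j$. So the first term has second moment at most $\{2(j-a)^2/j+1\}\omega_j$. For the second term, optional stopping gives
\[
\EE\{M(c(a))-M(\Sigma_{b_j})\}^2=\EE|\Sigma_{b_j}-c(a)|\le\sqrt{b_j}+b_j-c(a),
\]
and $b_j-c(a)\le k_j-y(j-d_j)\le k_j^2\omega_j$. Its second moment is thus at most $j^{-3/2}+\omega_j$. Since $\int\pi_j(a)(a-j)^2da=j+2$, the last sum in (\ref{split}) is at most $C\sum_{j\ge r}(\omega_j+j^{-3/2})$.

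It remains to sum the $\omega_j$, and for this the monotonicity of $y$ is enough. By (\ref{kj}),
\[
\omega_j\le\frac1{y(j-d_j)}-\frac1{y(j+d_j)}+\frac{4\sqrt{\log j}}{j^{3/2}} .
\]
On a block $s\le j<2s$, with $s=2^ir$, put $d:=\lceil d_{2s}\rceil\le s/2$. By telescoping,
\[
\sum_{s\le j<2s}\Big(\frac1{y(j-d)}-\frac1{y(j+d)}\Big)\le\frac{2d}{y(s-d)}\le\frac{4d}s\le C\Big(\frac{\log s}s\Big)^{1/2}.
\]
Summing over $i\ge0$ gives $\sum_{j\ge r}\omega_j\le C(\log r/r)^{1/2}$, and (\ref{energy}) follows.
\end{proof}

\begin{lemma}\label{L3}
Suppose that, as $n\to\infty$, $J\to0$ and $a/y(a)\to p\in[0,1)$ for all $a>0$. Then for every fixed $r\ge2$, with $\xi_j^\circ$ as in (\ref{limitmodel}),
\[
\tv\big((\xi_1,\dots,\xi_{r-1},\Gamma_r,\Pi),\ (\xi_1^\circ,\dots,\xi_{r-1}^\circ,\Gamma_r,\Pi)\big)\to0 .
\]
\end{lemma}

\begin{proof}
By dominated convergence, we may condition on $\Gamma_r=t$ and on a path of $\Pi$ with $\Pi(x)/x\to1$ as $x\to\infty$. Then $(\Gamma_1,\dots,\Gamma_{r-1})$ is uniform on $\{0<a_1<\dots<a_{r-1}<a_r:=t\}$. The equations $x_j=\int_{a_j}^{a_{j+1}}w_j$, $j<r$, define a triangular, injective and locally bi-Lipschitz map, which is inverted by solving for $a_{r-1},\dots,a_1$ in turn. On its range, the conditional density of $(\xi_j)_{j<r}$ is
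\[
(r-1)!\,t^{1-r}\prod_{j<r}\frac1{w_j(a_j(x))}.
\]
The same formula holds for $(\xi_j^\circ)_{j<r}$, with $w_j^\circ$ and the corresponding solution $a_j^\circ(x)$.

By monotonicity, $c(a)\to qa/p$ locally uniformly on $(0,\infty)$, the limit being infinite if $p=0$. By (\ref{ellCS}), $\ell(a)-\ell(j)\to0$ locally uniformly. So the $w_j$ are bounded on compact subsets of $(0,\infty)$, uniformly in large $n$, and they converge to $w_j^\circ>0$ uniformly near every continuity point of $w_j^\circ$. It follows that each $x$ in the range of the limiting map lies in the range of the $n$th map for large $n$, and that $a_j(x)\to a_j^\circ(x)$. For almost every such $x$ the $a_j^\circ(x)$ are continuity points, so the densities converge at $x$. Scheff\'e's lemma completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aalen and Hoem(1978)]{AH78} Aalen, O.O. and Hoem, J.M., 1978. Random time changes for multivariate counting processes. \emph{Scand. Actuar. J.}, 81--101.

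\bibitem[Barbour and Hall(1984)]{BH84} Barbour, A.D. and Hall, P., 1984. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} 95, 473--480.

\bibitem[Barlow and Proschan(1969)]{BP69} Barlow, R.E. and Proschan, F., 1969. A note on tests for monotone failure rate based on incomplete data. \emph{Ann. Math. Statist.} 40, 595--600.

\bibitem[Beirlant et al.(1999)]{BDGM99} Beirlant, J., Dierckx, G., Goegebeur, Y. and Matthys, G., 1999. Tail index estimation and an exponential regression model. \emph{Extremes} 2, 177--200.

\bibitem[Beirlant et al.(2007)]{BGDF07} Beirlant, J., Guillou, A., Dierckx, G. and Fils-Villetard, A., 2007. Estimation of the extreme value index and extreme quantiles under random censoring. \emph{Extremes} 10, 151--174.

\bibitem[Beirlant et al.(2019)]{BWW19} Beirlant, J., Worms, J. and Worms, R., 2019. Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. \emph{J. Statist. Plann. Inference} 202, 31--56.

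\bibitem[Bladt et al.(2021)]{BAB21} Bladt, M., Albrecher, H. and Beirlant, J., 2021. Trimmed extreme value estimators for censored heavy-tailed data. \emph{Electron. J. Stat.} 15, 3112--3136.

\bibitem[Bladt and {\O}hlenschl{\ae}ger(2024)]{BO24} Bladt, M. and {\O}hlenschl{\ae}ger, C., 2024. Censored and extreme losses: functional convergence and applications to tail goodness-of-fit. arXiv:2408.05862.

\bibitem[Bladt and Rodionov(2023)]{BR23} Bladt, M. and Rodionov, I., 2023. Censored extreme value estimation. arXiv:2312.10499.

\bibitem[Brahimi et al.(2018)]{BMNS18} Brahimi, B., Meraghni, D., Necir, A. and Soltane, L., 2018. Tail empirical process and weighted extreme value index estimator for randomly right-censored data. arXiv:1801.00572.

\bibitem[Einmahl et al.(2008)]{EFG08} Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A., 2008. Statistics of extremes under random censoring. \emph{Bernoulli} 14, 207--227.

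\bibitem[Feuerverger and Hall(1999)]{FH99} Feuerverger, A. and Hall, P., 1999. Estimating a tail exponent by modelling departure from a Pareto distribution. \emph{Ann. Statist.} 27, 760--781.

\bibitem[Gill(1986)]{Gill86} Gill, R.D., 1986. The total time on test plot and the cumulative total time on test statistic for a counting process. \emph{Ann. Statist.} 14, 1234--1239.

\bibitem[de Haan and Ferreira(2006)]{HF06} de Haan, L. and Ferreira, A., 2006. \emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem[Kabanov et al.(1986)]{KLS86} Kabanov, Yu.M., Liptser, R.Sh. and Shiryaev, A.N., 1986. On the variation distance for probability measures defined on a filtered space. \emph{Probab. Theory Related Fields} 71, 19--35.

\bibitem[Meraghni et al.(2025)]{MNS25} Meraghni, D., Necir, A. and Soltane, L., 2025. Nelson-Aalen tail product-limit process and extreme value index estimation under random censorship. \emph{Sankhya A}.

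\bibitem[Necir et al.(2026)]{NGM26} Necir, A., Guesmia, N.E. and Meraghni, D., 2026. Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

\bibitem[Reiss(1989)]{Reiss89} Reiss, R.-D., 1989. \emph{Approximate Distributions of Order Statistics}. Springer.

\bibitem[Thomas and Wilson(1972)]{TW72} Thomas, D.R. and Wilson, W.M., 1972. Linear order statistic estimation for the two-parameter Weibull and extreme-value distributions from type II progressively censored samples. \emph{Technometrics} 14, 679--691.

\bibitem[Worms and Worms(2014)]{WW14} Worms, J. and Worms, R., 2014. New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. \emph{Extremes} 17, 337--358.

\end{thebibliography}
\end{document}
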